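\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\DynReg}{DynReg}
\DeclareMathOperator{\diam}{diam}

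\begin{document}

\title{A short regret analysis of hierarchical dual averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the regret bound of H\'eliou, Martin, Mertikopoulos and Rahier for hierarchical dual averaging, a restart-free method for online non-convex optimization with zeroth-order feedback.
The proof keeps the generality and the constants of the original.
It rests on one step: the strategy of each round is coarsened and used as a test point in the maximization problem of the previous round.
We also show that the dynamic regret bound stated for this method is false, and that the static bound stated for its entropic instance omits a necessary logarithm.
Both announced rates follow from the same step, without logarithms or restarts, if one uses the Tsallis kernel and, in the dynamic case, discounts the scores.
\end{abstract}

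\maketitle

\section{Introduction}

In zeroth-order online optimization, a learner faces a changing objective and sees only one of its values per round.
The adversarial version of the problem runs as follows:
\begin{enumerate}
\item In round $t=1,2,\dots$, the learner draws a point $x_t$ from a compact convex set $\cK\subset\R^d$.
\item Without seeing $x_t$, an adversary picks a Lipschitz payoff function $u_t$, which need not be concave.
\item The learner collects and observes $u_t(x_t)$.
\end{enumerate}
Performance over $T$ rounds is compared either with the best fixed point (\emph{static} regret) or with the best point of every round (\emph{dynamic} regret).

The classical approach, due to Kleinberg \cite{Kle04}, runs a finite-armed bandit algorithm on a grid and periodically restarts it on a finer grid.
Restarts make the analysis easy, but they discard everything that has been learned.
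Podimata and Slivkins \cite{PS21} refine the grid adaptively instead, at the price of a more involved argument.
Action sets that grow over time have also been studied under the names of branching and growing experts \cite{GCGM13,MM17}.
For noisy rewards with a drifting Lipschitz mean, Nguyen, Gaucher and Vernade \cite{NGV25} determined the optimal dynamic regret up to logarithms.

Our subject is the \emph{hierarchical dual averaging} (HDA) method of H\'eliou et al.\ \cite{HMMR21}, which halves all cells of a partition on a fixed schedule and never restarts.
Their main theorem \cite[Theorem~2]{HMMR21} bounds its static regret for general regularizers, estimators and schedules.
From it they derive the rate $T^{\frac{d+1}{d+2}}$ for the static regret and the rate $T^{\frac{d+2}{d+3}}V_T^{\frac{1}{d+3}}$ for the dynamic regret, where $V_T$ is the variation of the payoffs.

The original proof is the only one we know.
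It develops a Fenchel coupling, a three-point identity and an energy inequality, and uses them to bound the regret on a fixed partition.
It then applies this bound between consecutive splits, with a new comparator each time.
Its most delicate part estimates the ``splitting residue'' that is left when these windows are joined.

\para{Our contributions}
We prove the main theorem of \cite{HMMR21}, with the same constants, without couplings, windows or a separate fixed-partition theory (Theorem~\ref{thm:static}).
We use the usual telescoping of maxima for regularized leaders \cite{McM17,Ora19}, together with one observation.
Past scores are constant on the cells of the previous partition, so they cannot distinguish a strategy from its coarsening.
The coarsened strategy can therefore be tested in the previous round's maximization, and this single comparison handles both the split and the change of learning rate.
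The complete proof consists of Lemma~\ref{lem:main} and Appendix~\ref{app:static}, and it invokes no outside result.

The consequences drawn from the main theorem in \cite{HMMR21} cannot be proved as printed.
Proposition~\ref{prop:counter} shows that Corollary~1 of that paper fails by a logarithmic factor, and that its Theorem~3 and Corollary~2 fail by a power of $T$.
We recover both announced rates from Lemma~\ref{lem:main} by means of two known devices.
The Tsallis kernel \cite{AB09,ZS21} removes the logarithm (Corollary~\ref{cor:static}).
Discounting gives the dynamic rate (Corollary~\ref{cor:dynamic}), through a time-varying form of the discounted-to-dynamic conversion of Ahn et al.\ \cite{AZKD24}; see also \cite{JC24,XZZZ26}.
Restarted grid methods can reach these rates too. The point here, as in \cite{HMMR21}, is that neither restarts nor knowledge of $T$ are needed.

\section{Setup and preliminaries}

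\subsection{The model}

The set $\cK$ carries a norm and a finite reference measure, and ``uniform'' always refers to this measure.
We write $\ip{f}{q}$ for the mean of a function $f$ under a distribution $q$.
In round $t$ the learner draws $x_t$ from a distribution $X_t$ determined by the history of play $\cF_t$.
The adversary is \emph{adaptive} if $u_t$ may depend on this history, and \emph{oblivious} if the sequence $(u_t)$ is fixed in advance.
The following is in force throughout.

\begin{assumption}
Every $u_t$ is $L$-Lipschitz and takes values in $[0,R]$.
\end{assumption}

\subsection{Static and dynamic regret}

The regret against $x\in\cK$ and the static regret are
\[
\Reg_x(T)=\sum_{t=1}^T\bigl[u_t(x)-\ip{u_t}{X_t}\bigr],
\qquad
\Reg(T)=\max_{x\in\cK}\Reg_x(T).
\]
The dynamic regret and the variation of the payoffs are
\[
\DynReg(T)=\sum_{t=1}^T\bigl[\max u_t-\ip{u_t}{X_t}\bigr],
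\qquad
V_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|_\infty .
\]
Constants in $\cO(\cdot)$ may depend on $\cK$, $L$, $R$, the algorithm and the constants in the hypotheses, but not otherwise on the payoffs, and not on $T$.

\section{Hierarchical dual averaging}

\subsection{The partitions}

We start from the trivial partition $\{\cK\}$.
A \emph{split} cuts every cell into two cells of equal measure.
A \emph{schedule} is a deterministic sequence of integers $0=\sigma_0\le\sigma_1\le\cdots$.
Round $t$ uses the partition $\cP_t$ obtained after $\sigma_t$ splits, which has $m_t=2^{\sigma_t}$ cells.
As in \cite[Assumption~2]{HMMR21}, we assume that the cells after $\sigma$ splits have diameter at most $C_\cK\diam(\cK)2^{-\lfloor\sigma/d\rfloor}$.
Thus
\begin{equation}\label{eq:diam}
\diam(i)\le Dm_t^{-1/d}\quad\text{for all cells }i\in\cP_t,
\qquad\text{where }D=2C_\cK\diam(\cK).
\end{equation}

We identify $\R^{\cP_t}$ with the functions on $\cK$ that are constant on each cell.
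The simplex $\cQ_t$ of probability vectors on $\cP_t$ is identified with the distributions that are uniform within each cell.
For $q\in\cQ_t$, the \emph{coarsening} $\bar q\in\cQ_{t-1}$ gives each cell of $\cP_{t-1}$ its mass under $q$.
In particular,
\begin{equation}\label{eq:coarse}
\ip{y}{q}=\ip{y}{\bar q}\qquad\text{for all }y\in\R^{\cP_{t-1}}.
\end{equation}

\subsection{The regularizer}

A \emph{kernel} is a continuous, strictly convex function $\theta\colon[0,1]\to\R$.
Adding an affine function to $\theta$ will not change the algorithm, so we normalize $\theta(0)=\theta(1)=0$, as is implicit in \cite[Appendix~C]{HMMR21}.
For $z\ge1$, let
\[
\phi(z)=z\,\theta(1/z),
\qquad
H(z)=-\phi(z),
\qquad
K_\theta=\sup_{0<s\le1}\frac{\theta(s)-2\theta(s/2)}{s}.
\]
The quantities $\phi$ and $K_\theta$ are those of \cite{HMMR21}.
By strict convexity, $H$ is increasing, and $H(1)=0$.
For a probability vector $q$ with $m$ entries, we set
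\[
h(q)=H(m)+\sum\nolimits_i\theta(q_i)\in[0,H(m)].
\]
The constant $H(m)$ only serves to make $h$ vanish at the uniform vector.
For $y\in\R^{\cP_t}$, let
\[
h_t^*(y)=\max_{q\in\cQ_t}\{\ip{y}{q}-h(q)\},
\]
and let $Q_t(y)$ be the maximizer.

\begin{example}[Negentropy]
If $\theta(s)=s\log s$, then $H(m)=\log m$, $K_\theta=\log2$ and $Q_t(y)_i\propto e^{y_i}$.
\end{example}

\begin{example}[Tsallis kernel]
If $\theta(s)=2(s-\sqrt s)$, then $H(m)=2(\sqrt m-1)$ and $K_\theta=\infty$.
\end{example}

\subsection{The algorithm}

Fix deterministic learning rates $\eta_1\ge\eta_2\ge\dots>0$.
After round $t$ the learner forms an estimate $\hat u_t\in\R^{\cP_t}$ of $u_t$.
Starting from $S_0=\hat u_0=0$, the algorithm is
\begin{equation}\label{eq:HDA}\tag{HDA}
S_t=S_{t-1}+\hat u_{t-1}+c_t,
\qquad
x_t\sim X_t=Q_t(\eta_tS_t).
\end{equation}
The term $c_t\in\R^{\cP_t}$ is an optional correction of the scores at a split.
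We only ask that, for some finite constant $K'$,
\begin{equation}\label{eq:corr}
\|c_t\|_\infty\le K'(\sigma_t-\sigma_{t-1})/\eta_t .
\end{equation}
In \cite{HMMR21}, the correction is chosen so that a split does not alter the sampling distribution.
Then \eqref{eq:corr} holds with $K'=K'_\theta$, by the definition of that constant in \cite[Lemma~C.2]{HMMR21}.
One may also let each new cell inherit the score of its parent, so that $c_t=0$ and $K'=0$.
For the negentropy the two choices give the same algorithm.

\subsection{Estimators}

We assume throughout that the estimates have bias at most $b_t$ on each cell:
\begin{equation}\label{eq:bias}
\bigl|\E[\ip{\hat u_t-u_t}{q}\mid\cF_t]\bigr|\le b_t\qquad\text{for all }q\in\cQ_t .
\end{equation}
Their size enters through the \emph{stability term}
\begin{equation}\label{eq:delta}
\delta_t=\frac{h_t^*(\eta_tS_t+\eta_t\hat u_t)-h_t^*(\eta_tS_t)}{\eta_t}-\ip{\hat u_t}{X_t}.
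\end{equation}
In \cite{HMMR21} this term is controlled by the following hypothesis, which we assume only where stated.

\begin{assumption}\label{asm:tame}
The regularizer is \emph{$K$-tame} on a set $\cR$ that contains the values of $\eta_t\hat u_t$, that is,
\[
h_t^*(y+v)\le h_t^*(y)+\ip{v}{Q_t(y)}+\tfrac1{2K}\ip{v^2}{Q_t(y)}
\qquad\text{for all }y,v\in\R^{\cP_t}\text{ with }v\in\cR.
\]
Moreover, $\E[\ip{\hat u_t^2}{X_t}\mid\cF_t]\le M_t^2$.\footnote{In \cite{HMMR21}, $\cR$ is introduced as the range of $\hat u_t$, and tameness is then applied to $\eta_t\hat u_t$. We state the condition that is used. It follows from $\hat u_t\in\cR$ when $\cR$ is convex, $0\in\cR$ and $\eta_t\le1$.}
\end{assumption}

\begin{example}[Importance weighting]
From the single value $u_t(x_t)$, the learner can form
\begin{equation}\label{eq:IWE}\tag{IWE}
\hat u_t=R-\hat\ell_t,
\qquad
\hat\ell_{t,i}=\frac{R-u_t(x_t)}{X_{t,i}}\,\mathbf 1\{x_t\in i\}.
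\end{equation}
With the negentropy and this estimator, \eqref{eq:HDA} is called \emph{hierarchical exponential weights} (HEW).
\end{example}

\section{Analysis and results}

All of our upper bounds come from one pathwise inequality.
To state it, let
\[
\kappa_t=\max_{q\in\cQ_t}\,[h(\bar q)-h(q)],
\qquad
\Gamma_T=\frac{H(m_T)}{\eta_T}+\sum_{t=1}^T\frac{\kappa_t+2K'(\sigma_t-\sigma_{t-1})}{\eta_t}.
\]
Taking $q$ uniform shows that $\kappa_t\ge0$.
Rounds without a split contribute nothing to the sum.

\begin{lemma}\label{lem:main}
For any sequence $\hat u_t\in\R^{\cP_t}$ and any $x\in\cK$, the iterates of \eqref{eq:HDA} satisfy
\[
\sum_{t=1}^T\bigl[\hat u_t(x)-\ip{\hat u_t}{X_t}-\delta_t\bigr]\le\Gamma_T .
\]
\end{lemma}

\begin{proof}
Let $Y_t=S_t+\hat u_t=\sum_{s=1}^t(\hat u_s+c_s)$ and $\Phi_t=\max_{q\in\cQ_t}\{\ip{Y_t}{q}-h(q)/\eta_t\}$.
With $\eta_0=\eta_1$, we have $\Phi_0=0$ and
\begin{align*}
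\Phi_t-\ip{\hat u_t}{X_t}-\delta_t
&=\ip{Y_{t-1}+c_t}{X_t}-h(X_t)/\eta_t\\
&\le\ip{Y_{t-1}}{\bar X_t}-h(\bar X_t)/\eta_{t-1}+\|c_t\|_\infty+\kappa_t/\eta_t\\
&\le\Phi_{t-1}+\|c_t\|_\infty+\kappa_t/\eta_t .
\end{align*}
The first line restates the definitions of $\delta_t$ and $X_t$.
The second uses \eqref{eq:coarse}, the definition of $\kappa_t$, and the facts that $h\ge0$ and $\eta_t\le\eta_{t-1}$.
On the other hand, putting all the mass on the cell of $x$ gives
\[
\Phi_T\ge Y_T(x)-\frac{H(m_T)}{\eta_T}\ge\sum_{t=1}^T\bigl[\hat u_t(x)-\|c_t\|_\infty\bigr]-\frac{H(m_T)}{\eta_T}.
\]
Sum the first display over $t$, compare with the second, and apply \eqref{eq:corr}.
\end{proof}

Passing from the estimates to the true payoffs will cost, in round $t$, at most
\[
e_t=LDm_t^{-1/d}+2b_t+\E[\delta_t].
\]

\para{Static regret}
We can now state the main theorem of \cite{HMMR21}.
By the \emph{tuning $(\varrho,p)$}, with $\varrho\in(0,1)$ and $p>0$, we mean the choice $\eta_t\propto t^{-\varrho}$ and $\sigma_t=\lfloor p\log_2t\rfloor$.
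It gives $t^p/2\le m_t\le t^p$.

\begin{theorem}[{\cite[Theorem~2]{HMMR21}}]\label{thm:static}
Let \eqref{eq:HDA} be run under Assumption~\ref{asm:tame}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item
Let $C_\theta=2(K_\theta+K')$.
For every adversary, adaptive or not, and every $x\in\cK$,
\begin{equation}\label{eq:template}
\begin{aligned}
\E[\Reg_x(T)]\le{}&\frac{\phi(m_T)+C_\theta\log_2m_T}{\eta_{T+1}}
+2LC_\cK\diam(\cK)\sum_{t=1}^Tm_t^{-1/d}\\
&+2\sum_{t=1}^Tb_t+\frac1{2K}\sum_{t=1}^T\eta_tM_t^2 .
\end{aligned}
\end{equation}
\item
Take the tuning $(\varrho,p)$, and let $b_t=\cO(t^{-\beta})$ and $M_t^2=\cO(t^{2\mu})$ with $\beta,\mu\ge0$.
For every oblivious adversary,
\begin{equation}\label{eq:powers}
\E[\Reg(T)]=\cO\bigl(H(T^p)\,T^\varrho+T^{1-p/d}+T^{1-\beta}+T^{1+2\mu-\varrho}\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:static}, takes expectations in Lemma~\ref{lem:main} and bounds $\Gamma_T$.

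\begin{remark}
The constant $C_\theta$ is the one obtained in \cite[Appendix~C]{HMMR21}.
The argument there needs $K_\theta<\infty$ for both parts, whereas our part (b) does not.
The factor $H(T^p)=|\phi(T^p)|$ is printed there as $\phi(T^{-p})$, which evaluates $\theta$ outside its domain; for the negentropy, both formulas give $p\log T$.
Finally, \cite{HMMR21} does not specify the type of adversary in (b).
Proposition~\ref{prop:counter}(c) shows that the statement is false for adaptive ones.
\end{remark}

For zeroth-order feedback, the same proof gives the following rates.

\begin{corollary}\label{cor:static}
Run \eqref{eq:HDA} with \eqref{eq:IWE} and $c_t=0$ against an oblivious adversary.
\begin{enumerate}[label=\textup{(\alph*)}]
\item
With the negentropy and the tuning $(\varrho,p)$, we have $\E[\Reg(T)]=\cO(T^\varrho\log T+T^{1-p/d}+T^{1+p-\varrho})$.
This is $\cO(T^{\frac{d+1}{d+2}}\log T)$ for the tuning $(\frac{d+1}{d+2},\frac d{d+2})$.
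\item
With the Tsallis kernel and the tuning $(\frac12,\frac d{d+2})$, we have $\E[\Reg(T)]=\cO(T^{\frac{d+1}{d+2}})$.
\end{enumerate}
\end{corollary}

\para{Dynamic regret}
The proof of \cite[Theorem~3]{HMMR21} follows the batching argument of Besbes, Gur and Zeevi \cite{BGZ15} and applies the static bound to each batch of rounds.
However, the static bound requires the scores to start at zero, and they do so only in the first batch.
Regularized leaders are known to adapt poorly for this reason \cite{JC22}.
We therefore let old scores fade: for a fixed $a\in(0,1)$, consider
\begin{equation}\label{eq:DHDA}\tag{D-HDA}
S_t=(1-t^{-a})(S_{t-1}+\hat u_{t-1})+c_t,
\qquad
x_t\sim X_t=Q_t(\eta_tS_t).
\end{equation}
This is dual averaging with increasing weights, in the sense of Nesterov \cite{Nes09}, so Lemma~\ref{lem:main} applies after rescaling.
The definitions of $\delta_t$, $e_t$ and $\Gamma_T$ are unchanged.

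\begin{theorem}\label{thm:dynamic}
For every kernel and every oblivious adversary, \eqref{eq:DHDA} satisfies
\[
\E[\DynReg(T)]\le\Gamma_T\sum_{t=1}^Tt^{-a}+\sum_{t=1}^Te_t+2T^aV_T .
\]
In particular, with the negentropy, the hypotheses of Theorem~\ref{thm:static}\textup{(b)} and $a=2\varrho-2\mu\in(0,1)$,
\[
\E[\DynReg(T)]=\cO\bigl(T^{1+2\mu-\varrho}\log T+T^{1-\beta}+T^{1-p/d}+T^{2\varrho-2\mu}V_T\bigr).
\]
\end{theorem}

Up to the logarithm, the second bound is the one that \cite[Theorem~3]{HMMR21} asserts without discounting.
The Tsallis kernel again removes the logarithm.

\begin{corollary}\label{cor:dynamic}
Let the adversary be oblivious with $V_T=\cO(T^\nu)$, where $0\le\nu<1$, and let $a=(1-\nu)\frac{d+2}{d+3}$.
Run \eqref{eq:DHDA} with the Tsallis kernel, \eqref{eq:IWE}, $c_t=0$ and the tuning $(\frac a2,\frac{ad}{d+2})$.
Then
\[
\E[\DynReg(T)]=\cO\bigl(T^{\frac{d+2}{d+3}}\,(T^\nu)^{\frac1{d+3}}\bigr).
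\]
\end{corollary}

\para{Limits of the original statements}
Our last result explains why the statements above depart from those of \cite{HMMR21}.
It is proved in Appendix~\ref{app:counter}, and none of the upper bounds depends on it.

\begin{proposition}\label{prop:counter}
Let $\cK=[0,1]$, $R=1$ and $L=4$, and take $\eta_t=t^{-\varrho}$.
Each of the following holds for infinitely many horizons $T$, with an instance that may depend on $T$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item
With the tuning $(\frac23,\frac13)$, HEW has $\E[\Reg(T)]=\Omega(T^{2/3}\log T)$ against a fixed payoff function.
\item
With the tuning $(\frac12,\frac14)$, HEW has $\E[\DynReg(T)]=\Omega(T^{4/5})$ against an oblivious adversary with $V_T\le2$.
\item
With the negentropy and the tuning $(\frac12,\frac12)$, there are an adaptive adversary and estimates satisfying Assumption~\ref{asm:tame}, with $b_t=0$, $K=\frac12$ and $M_t^2=3$, for which $\E[\Reg(T)]=\Omega(T)$.
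\end{enumerate}
\end{proposition}

In case (a), \cite[Corollary~1]{HMMR21} asserts $\cO(T^{2/3})$.
In case (b), \cite[Theorem~3 and Corollary~2]{HMMR21} assert $\cO(T^{3/4})$.
Both tunings are the ones recommended there.
In case (c), the right-hand side of \eqref{eq:powers} is $\cO(\sqrt T\log T)$.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of the regret guarantees}

\subsection{Static regret}\label{app:static}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $q\in\cQ_t$ be uniform on the cell containing $x$.
Then $\hat u_t(x)=\ip{\hat u_t}{q}$, and $u_t(x)\le\ip{u_t}{q}+LDm_t^{-1/d}$ by \eqref{eq:diam}.
Applying \eqref{eq:bias} to $q$ and to the $\cF_t$-measurable vector $X_t$ gives
\begin{equation}\label{eq:round}
\E\bigl[u_t(x)-\ip{u_t}{X_t}\bigr]\le\E\bigl[\hat u_t(x)-\ip{\hat u_t}{X_t}-\delta_t\bigr]+e_t .
\end{equation}
Hence, by Lemma~\ref{lem:main},
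\begin{equation}\label{eq:master}
\E[\Reg_x(T)]\le\Gamma_T+\sum_{t=1}^Te_t .
\end{equation}
Assumption~\ref{asm:tame} gives $\E[\delta_t]\le\eta_tM_t^2/(2K)$, so $\sum_te_t$ is at most the last three terms of \eqref{eq:template}.
It remains to bound $\Gamma_T$.

\smallskip
(a) We may assume that $K_\theta<\infty$.
By convexity,
\[
\theta(r+s)-\theta(r)-\theta(s)\le\theta(r+s)-2\theta\bigl(\tfrac{r+s}2\bigr)\le K_\theta\,(r+s).
\]
Undoing one split thus raises $\sum_i\theta(q_i)$ by at most $K_\theta$, and so
$\kappa_t+H(m_t)-H(m_{t-1})\le K_\theta(\sigma_t-\sigma_{t-1})$.
Summing gives $H(m_T)+\sum_t\kappa_t\le K_\theta\sigma_T$.
Since $\kappa_t\ge0$ and $\eta_t\ge\eta_{T+1}$, this implies both
\[
\eta_{T+1}\Gamma_T\le(K_\theta+2K')\sigma_T
\qquad\text{and}\qquad
0\le\phi(m_T)+K_\theta\sigma_T .
\]
Adding the two yields $\eta_{T+1}\Gamma_T\le\phi(m_T)+C_\theta\log_2m_T$, which proves \eqref{eq:template}.

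\smallskip
(b) The range of $h$ gives $\kappa_t\le H(m_T)(\sigma_t-\sigma_{t-1})$.
The $j$-th split occurs in round $\lceil2^{j/p}\rceil$, so the sum in $\Gamma_T$ is dominated by a geometric one:
\begin{equation}\label{eq:Gamma}
\Gamma_T\le\frac{H(m_T)}{\eta_T}+\bigl(H(m_T)+2K'\bigr)\sum_{j=1}^{\sigma_T}\cO(2^{j\varrho/p})=\cO\bigl(H(T^p)\,T^\varrho\bigr).
\end{equation}
For an oblivious adversary, a maximizer $x$ of $\sum_tu_t$ is deterministic, so \eqref{eq:master} bounds $\E[\Reg(T)]$.
Finally, $\sum_{t\le T}t^{-r}=\cO(T^{1-r}+\log T)$ for every real $r$, and the first term of \eqref{eq:powers} absorbs $\log T$.
\end{proof}

\begin{remark}[Log-barrier]
The kernel $\theta(s)=-\log s$ also appears in \cite{HMMR21}, but it is unbounded and has $K'_\theta=\infty$, so the bound proved there is void for it.
Our argument covers it when $c_t=0$.
Take $h(q)=-\sum_i\log(mq_i)\ge0$.
The AM--GM inequality gives $h(\bar q)\le h(q)$, so $\kappa_t$ can be replaced by $0$.
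In Lemma~\ref{lem:main}, test $\Phi_T$ with the strategy that puts weight $1-1/m_T$ on the cell of $x$ and spreads the rest uniformly over $\cK$.
It has $h\le m_T\log m_T=\phi(m_T)$, and the mixing costs at most $L\diam(\cK)/m_T$ per round.
Thus \eqref{eq:template} holds with $C_\theta=0$ and with $3LC_\cK$ in place of $2LC_\cK$.
\end{remark}

\subsection{Zeroth-order feedback}

The next estimates are standard for finite-armed bandits \cite{LS20,ZS21}.
We include their proof for completeness.

\begin{lemma}\label{lem:IWE}
Use \eqref{eq:IWE} in \eqref{eq:HDA} or \eqref{eq:DHDA}.
Then $\E[\delta_t]\le\eta_tR^2m_t/2$ for the negentropy, and $\E[\delta_t]\le\eta_tR^2\sqrt{m_t}$ for the Tsallis kernel.
In both cases \eqref{eq:bias} holds with $b_t=0$.
\end{lemma}

\begin{proof}
Both kernels have $\theta'(0^+)=-\infty$, so all entries of $X=X_t$ are positive.
Given the history and $u_t$, the mean of $\hat u_{t,i}$ is the average of $u_t$ over the cell $i$, and the mean of $\hat\ell_{t,i}^2$ is at most $R^2/X_i$.
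Put $z=\eta_t\hat\ell_t\ge0$, and note that the constant $R$ in $\hat u_t$ cancels in \eqref{eq:delta}.

For the negentropy, the inequalities $\log s\le s-1$ and $e^{-z}\le1-z+z^2/2$ give
\[
\eta_t\delta_t=\log\ip{e^{-z}}{X}+\ip{z}{X}\le\tfrac12\sum\nolimits_iX_iz_i^2 .
\]
For the Tsallis kernel, the optimality of $X$ means that $\eta_tS_{t,i}-\theta'(X_i)$ does not depend on $i$.
Writing $r_i=\sqrt{X_i}-\sqrt{q_i}$, we have $\theta(q_i)-\theta(X_i)-\theta'(X_i)(q_i-X_i)=r_i^2/\sqrt{X_i}$ and $X_i-q_i\le2\sqrt{X_i}\,r_i$.
Therefore
\[
\eta_t\delta_t
=\max_{q\in\cQ_t}\sum_i\Bigl[z_i(X_i-q_i)-\frac{r_i^2}{\sqrt{X_i}}\Bigr]
\le\sum_i\max_{r\in\R}\Bigl[2z_i\sqrt{X_i}\,r-\frac{r^2}{\sqrt{X_i}}\Bigr]
=\sum_iX_i^{3/2}z_i^2 .
\]
Now take expectations, and use $\sum_i\sqrt{X_i}\le\sqrt{m_t}$ in the second case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
The bounds \eqref{eq:master} and \eqref{eq:Gamma} do not use Assumption~\ref{asm:tame}, so we can combine them with Lemma~\ref{lem:IWE}.
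For the negentropy, $\Gamma_T=\cO(T^\varrho\log T)$ and $e_t=\cO(t^{-p/d}+t^{p-\varrho})$, which gives (a).
For the Tsallis kernel,
\begin{equation}\label{eq:tsallis}
\Gamma_T=\cO(T^{p/2+\varrho}),
\qquad
e_t=\cO(t^{-p/d}+t^{p/2-\varrho}).
\end{equation}
With the tuning in (b), these are $\cO(T^{(d+1)/(d+2)})$ and $\cO(t^{-1/(d+2)})$.
\end{proof}

\subsection{Dynamic regret}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Define increasing weights by $w_1=1$ and $w_{t-1}=(1-t^{-a})w_t$ for $t\ge2$.
Then $\sum_{s\le t}w_s\le t^aw_t$, by induction and the identity $t^aw_{t-1}+w_t=t^aw_t$.

The scores $w_tS_t$ follow \eqref{eq:HDA} with estimates $w_t\hat u_t$, corrections $w_tc_t$ and nonincreasing learning rates $\eta_t/w_t$.
This run satisfies \eqref{eq:corr}, plays the same strategies $X_t$, and has stability terms $w_t\delta_t$.
At any horizon $t\le T$, its value of $\Gamma$ is at most $w_t\Gamma_T$.
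So Lemma~\ref{lem:main} and \eqref{eq:round} give, for each $x\in\cK$,
\[
\sum_{s\le t}w_s\,\E\bigl[u_s(x)-\ip{u_s}{X_s}-e_s\bigr]\le w_t\Gamma_T .
\]
Let $v_k=\|u_{k+1}-u_k\|_\infty$ for $k<T$, and $v_T=0$.
Choose $x$ to maximize $u_t$.
Then $\max u_s-u_s(x)\le2\|u_s-u_t\|_\infty\le2\sum_{k=s}^tv_k$, and hence
\[
\sum_{s\le t}w_s\bigl[\max u_s-u_s(x)\bigr]\le2\sum_{k\le t}v_k\sum_{s\le k}w_s\le2T^a\sum_{k\le t}w_kv_k .
\]
Put $z_s=\E[\max u_s-\ip{u_s}{X_s}]-e_s-2T^av_s$ and $Z_t=\sum_{s\le t}w_sz_s$.
Adding the last two displays gives $Z_t\le w_t\Gamma_T$ for all $t\le T$.
Summation by parts now yields
\[
\sum_{t=1}^Tz_t=\frac{Z_T}{w_T}+\sum_{t=1}^{T-1}(t+1)^{-a}\,\frac{Z_t}{w_t}\le\Gamma_T\sum_{t=1}^Tt^{-a}.
\]
This is the first claim.
The second follows from \eqref{eq:Gamma}, because $\varrho+1-a=1+2\mu-\varrho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dynamic}]
By \eqref{eq:tsallis}, $\Gamma_T=\cO(T^{a-a/(d+2)})$ and $e_t=\cO(t^{-a/(d+2)})$.
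Theorem~\ref{thm:dynamic} then gives the bound $\cO(T^{1-a/(d+2)}+T^{a+\nu})$.
Both exponents equal $(d+2+\nu)/(d+3)$.
\end{proof}

\section{Counterexamples}\label{app:counter}

Here we prove Proposition~\ref{prop:counter}.
Parts (b) and (c) exploit rare, very large loss estimates, a familiar weakness of exponential weights \cite[Chapter~11]{LS20}.

We work with the losses $\ell_t=1-u_t$ and their estimates $\hat\ell_t=1-\hat u_t$, which are nonnegative in all three examples.
Let $\hat L_t=\sum_{s<t}\hat\ell_s$.
Then $X_t$ has density $e^{-\eta_t\hat L_t}/G_t$ on $[0,1]$, where $G_t=\int_0^1e^{-\eta_t\hat L_t}\le1$.
Let $A=[0,\frac14]$ and $B=[\frac12,1]$.
Let $f$ equal $0$ on $A$, equal $1$ on $B$ and be linear in between, and let $g(x)=\min\{1,2-2x\}$.
We ignore the endpoints of cells.

\begin{proof}[Proof of \textup{(a)}]
Take $\ell_t(x)=\min\{x,\eps\}$ with $\eps=\frac18T^{-1/3}\log T$, and fix $t\le T$.
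Since \eqref{eq:IWE} is unbiased on each cell, $\E[\eta_t\int\hat L_t]\le\eps t^{1/3}\le\frac18\log T$.
By Markov's inequality, $\eta_t\int\hat L_t\le\frac14\log T$ with probability at least $\frac12$.
On this event Jensen's inequality gives $G_t\ge T^{-1/4}$, so $X_t([0,\eps])\le\eps T^{1/4}\le\frac12$ for large $T$.
Every round thus has expected regret at least $\eps/4$ against $x=0$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
We use Freedman's inequality \cite{Fre75}: if a martingale starts at $0$, has increments of absolute value at most $J$, and has conditional variances summing to at most $W$, then it leaves $(-r,r)$ with probability at most $2\exp(-r^2/(2W+2Jr))$.

Let $N$ be a large power of $16$, and put
\[
n=\lceil N^{0.9}\rceil,\qquad\Lambda=0.6\sqrt N\log N,\qquad\eps=\Lambda/n.
\]
The loss is $0$ before round $N$.
It is then $\eps f$ for $n$ rounds, $f$ for $n$ rounds, and $g$ for $\lceil N^{0.8}\rceil$ rounds, after which play ends.
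Thus $T\sim N$ and $V_T\le2$.
Throughout these three phases there are $N^{1/4}$ cells, and $A$ and $B$ are unions of cells.

In the first two phases $\hat L_t=0$ on $A$, so $\frac14\le G_t\le1$.
Also $\eta_t=N^{-1/2}(1+\cO(N^{-0.1}))$.
Hence there are absolute constants $c,C>0$ such that, in these phases,
\begin{equation}\label{eq:two}
\hat L_{t,i}\le\Lambda+\sqrt N\implies X_{t,i}\ge cN^{-0.85},
\qquad
\hat L_{t,i}\ge\Lambda-\sqrt N\implies X_{t,i}\le CN^{-0.85}.
\end{equation}

\emph{Phase 1.}
For a cell $i\subset B$, stop the martingale $\hat L_{t,i}-(t-N)\eps$, $N\le t\le N+n$, when it leaves $(-\sqrt N,\sqrt N)$.
By \eqref{eq:two}, Freedman's inequality applies with $J=\eps N^{0.85}/c=\cO(N^{0.45}\log N)$ and $W=\Lambda J$.
The exit probability is therefore at most $2\exp(-\Omega(N^{0.05}/\log^2N))$.
By a union bound, with probability $1-o(1)$ every cell of $B$ ends this phase with $|\hat L_{N+n,i}-\Lambda|\le\sqrt N$.

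\emph{Phase 2.}
Condition on this event.
Until a cell $i\subset B$ is sampled, $\hat L_{t,i}$ does not change, so both bounds in \eqref{eq:two} hold for it.
It escapes sampling with probability at most $(1-cN^{-0.85})^n\le\exp(-cN^{0.05})$.
When it is first sampled, $\hat L_{t,i}$ increases by at least $N^{0.85}/C$.
So, with probability $1-o(1)$, we have $\hat L_t\ge N^{0.85}/C$ on all of $B$ from the end of this phase on.

\emph{Phase 3.}
The average of $\hat L_T$ over $A$ has expectation at most $\lceil N^{0.8}\rceil$, so it is at most $N^{0.82}$ with probability $1-o(1)$.
In that case Jensen's inequality on $A$ gives $G_t\ge\frac14\exp(-\eta_tN^{0.82})$ for all $t\le T$.
Thus, with probability $1-o(1)$, every round of this phase has
\[
X_t(B)\le4\exp\bigl(-\eta_t(N^{0.85}/C-N^{0.82})\bigr)=o(1).
\]
Since $g=1$ outside $B$ and $g(1)=0$, each of these rounds adds $1-o(1)$ to the dynamic regret.
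No round adds a negative amount, so $\E[\DynReg(T)]\ge(1-o(1))T^{0.8}$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
From round $16$ on, $A$ and $B$ are unions of cells.
Let $n=16+\lceil\sqrt T\log T\rceil$.
Let $\xi_t$ be independent Bernoulli variables with mean $1/T$, each revealed at the end of its round, and let $\tau$ be the first $t>n$ with $\xi_t=1$.
The loss is $0$ for $t<16$, $f$ for $16\le t\le\tau$, and $g$ for $t>\tau$.
The estimate $\hat\ell_t$ is the exact average of $\ell_t$ on each cell, except that it equals $T\xi_t$ on $B$ when $n<t\le\tau$.
Thus $b_t=0$.
Also $\eta_t\hat u_t\le1$, and the negentropy is $\frac12$-tame on $\{v\le1\}$ because $e^v\le1+v+v^2$ there.

For $n<t\le T$ we have $\min_B\hat L_t-\max_A\hat L_t\ge\sqrt T\log T$.
Indeed, this gap is reached by round $n$, the set $A$ receives no loss up to round $\tau$, and the jump of size $T$ on $B$ exceeds all later losses on $A$.
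Hence $X_t(B)\le2/T$ in these rounds.
It follows that $\E[\ip{\hat u_t^2}{X_t}\mid\cF_t]\le1+T\cdot\frac2T=3$ in every round $t\le T$.

Comparing with $x=0$ shows that $\Reg(T)\ge-2$ always.
If $\tau\le T/4$, comparing with $x=1$ gives $\Reg(T)\ge(T-\tau)(1-2/T)-\tau\ge T/2-2$.
The probability of this event tends to $1-e^{-1/4}$, so $\E[\Reg(T)]=\Omega(T)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZKD24}
K.~Ahn, Z.~Zhang, Y.~Kook and Y.~Dai.
Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise.
In \emph{ICML}, 2024. arXiv:2402.01567.

\bibitem{AB09}
J.-Y.~Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{COLT}, 2009.

\bibitem{BGZ15}
O.~Besbes, Y.~Gur and A.~Zeevi.
Non-stationary stochastic optimization.
\emph{Operations Research} 63(5):1227--1244, 2015.

\bibitem{Fre75}
D.~A.~Freedman.
On tail probabilities for martingales.
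\emph{Annals of Probability} 3(1):100--118, 1975.

\bibitem{GCGM13}
E.~Gofer, N.~Cesa-Bianchi, C.~Gentile and Y.~Mansour.
Regret minimization for branching experts.
In \emph{COLT}, PMLR 30:618--638, 2013.

\bibitem{HMMR21}
A.~H\'eliou, M.~Martin, P.~Mertikopoulos and T.~Rahier.
Zeroth-order non-convex learning via hierarchical dual averaging.
In \emph{ICML}, PMLR 139:4192--4202, 2021.
Statement numbers refer to arXiv:2109.05829.

\bibitem{JC22}
A.~Jacobsen and A.~Cutkosky.
Parameter-free mirror descent.
In \emph{COLT}, 2022.

\bibitem{JC24}
A.~Jacobsen and A.~Cutkosky.
Online linear regression in dynamic environments via discounting.
In \emph{ICML}, 2024. arXiv:2405.19175.

\bibitem{Kle04}
R.~Kleinberg.
Nearly tight bounds for the continuum-armed bandit problem.
In \emph{NIPS}, 2004.

\bibitem{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

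\bibitem{McM17}
H.~B.~McMahan.
A survey of algorithms and analysis for adaptive online learning.
\emph{Journal of Machine Learning Research} 18(90):1--50, 2017.

\bibitem{MM17}
J.~Mourtada and O.-A.~Maillard.
Efficient tracking of a growing number of experts.
In \emph{ALT}, 2017. arXiv:1708.09811.

\bibitem{Nes09}
Y.~Nesterov.
Primal-dual subgradient methods for convex problems.
\emph{Mathematical Programming} 120(1):221--259, 2009.

\bibitem{NGV25}
N.~Nguyen, S.~Gaucher and C.~Vernade.
Non-stationary Lipschitz bandits.
In \emph{NeurIPS}, 2025. arXiv:2505.18871.

\bibitem{Ora19}
F.~Orabona.
Online learning: a modern introduction using convex optimization.
arXiv:1912.13213.

\bibitem{PS21}
C.~Podimata and A.~Slivkins.
Adaptive discretization for adversarial Lipschitz bandits.
In \emph{COLT}, 2021.

\bibitem{XZZZ26}
Y.-F.~Xie, Y.-J.~Zhang, P.~Zhao and Z.-H.~Zhou.
Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer.
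In \emph{ICML}, 2026. arXiv:2602.08372.

\bibitem{ZS21}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research} 22(28):1--49, 2021.

\end{thebibliography}

\end{document}
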